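\documentclass[letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ol}{\mathcal{A}}
\newcommand{\tr}{\operatorname{tr}}

\title{Combining Online Learning Guarantees on Any Convex Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cutkosky (2019) showed that the sum of the iterates of several online learning algorithms has regret at most the infimal convolution of their regrets. Under constraints, this sum need not be a legal prediction. We extend the result to every closed convex domain, for all guarantees that depend on the losses through sums of squares, including dimension-free, per-coordinate and full-matrix bounds. Each algorithm may use its own geometry. Every sum of squares grows only by a factor of $1+\gamma$ and a logarithmic additive term, and on bounded domains each algorithm is called $O(1/\gamma)$ times per round on average. The tool is a constraint reduction that preserves many norms at once. The same tool lets us divide each loss among the algorithms after it is revealed. For two algorithms this moves the minimum inside the sum over rounds, which can lower the regret bound from $\sqrt T$ to $\log T$ even without constraints. We also show that some restriction on the guarantees is necessary, and that the rate $1/\gamma$ is optimal for reductions of our type.
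\end{abstract}

\section{Online Learning}\label{sec:online}

Online linear optimization is a game of $T$ rounds played on a convex domain $W$ \citep{zinkevich,orabonabook}. In round $t$ the learner picks $w_t\in W$, is shown a loss vector $g_t$, and pays $\langle g_t,w_t\rangle$. Its regret against a comparator $u\in W$ is
\[
R_T(u)=\sum_{t=1}^T\langle g_t,w_t-u\rangle .
\]
Adaptive algorithms bound this quantity in terms of the observed losses. Some use $\sum_t\|g_t\|_\star^2$ for a particular norm, some use the coordinate sums $\sum_t g_{t,i}^2$, and some use the matrix $\sum_t g_tg_t^\top$ \citep{duchi,co18,cut20}. Which bound is best depends on the data, so one would like to have all of them together.

When $W$ is an entire vector space, Cutkosky \citep[Theorem 1]{cut19} achieves this by playing the sum of the predictions of algorithms $\ol_1,\dots,\ol_k$. The sum satisfies
\begin{equation}\label{eqn:source}
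R_T(u)\le \inf_{u_1+\dots+u_k=u}\ \sum_{i=1}^k R^{\ol_i}_T(u_i).
\end{equation}
If every $\ol_i$ has small regret at the origin, as parameter-free algorithms do, this is essentially no larger than the best individual regret. For other domains, \citep{cut19} points to the constraint reduction of Cutkosky and Orabona \citep{co18}. That reduction adds to $g_t$ a normal vector of $W$ of length $\|g_t\|_\star$. It preserves the size of the losses in one chosen norm, but the normal vector may be large in a coordinate where every $g_t$ is zero. Guarantees stated in different geometries can therefore be destroyed.

Our main result removes the assumption on $W$. Suppose $\ol_i$ guarantees regret $F_i(u,V_i)$, where $V_i$ is a sum of squares of any of the kinds above and $F_i$ is any function nondecreasing in $V_i$. For every closed convex $W$ containing the origin, every $\gamma\in(0,1]$ and every $\delta>0$, we give an algorithm that plays in $W$ and satisfies
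\begin{equation}\label{eqn:intro}
R_T(u)\le \delta+\inf_{u_1+\dots+u_k=u}\ \sum_{i=1}^k F_i\Big(u_i,\ (1+\gamma)V_i+\gamma(13+\log K)I\Big).
\end{equation}
Here $K$ is the total size of the matrices $V_i$, so $K=k$ when they are scalars. The algorithm treats the $\ol_i$ as black boxes and is not told the $F_i$.

We then strengthen (\ref{eqn:source}) in a way that matters even without constraints. Inequality (\ref{eqn:source}) divides the comparator among the algorithms, but each algorithm pays for every loss in full. We show that the losses can be divided as well. For example, from parameter-free algorithms for two norms $\|\cdot\|_{(1)}$ and $\|\cdot\|_{(2)}$ we obtain, up to logarithmic factors and lower-order terms, regret
\[
\sqrt{\sum_{t=1}^T\min_{j\in\{1,2\}}\|u\|_{(j)}^2\|g_t\|_{(j),\star}^2}
\qquad\text{in place of}\qquad
\min_{j\in\{1,2\}}\sqrt{\sum_{t=1}^T\|u\|_{(j)}^2\|g_t\|_{(j),\star}^2}.
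\]

Section \ref{sec:combine} states (\ref{eqn:intro}) precisely, compares it with earlier combiners and gives an application. Section \ref{sec:reduction} proves it by means of a new constraint reduction. Section \ref{sec:split} divides the losses, and Section \ref{sec:best} competes with the best division in hindsight. Section \ref{sec:lower} contains two lower bounds.

\subsection{Definitions and Notation}

Let $H$ be a reflexive real Banach space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_\star$. Hilbert spaces and $\R^d$ with any norm are examples. The domain $W\subseteq H$ is closed and convex and contains $0$, which can be arranged by translation. All losses satisfy $\|g\|_\star\le1$ and may be chosen adaptively. Base algorithms are deterministic and may predict anywhere in $H$. A \emph{call} to an algorithm obtains one prediction and then sends one loss. A regret bound \emph{holds for $n$ rounds} if it holds on every sequence of at most $n$ losses. We write $\preceq$ for the positive semidefinite order and $\log$ for the natural logarithm.

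A \emph{statistic of size $K$} is a map $S$ from the dual of $H$ to the symmetric positive semidefinite $K\times K$ matrices such that
\[
S(g)\preceq\|g\|_\star^2I,\qquad\text{and}\qquad g\mapsto\sqrt{v^\top S(g)v}\ \text{ is a seminorm for each }v\in\R^K.
\]
If $\rho\le\|\cdot\|_\star$ is a seminorm, then $\rho(g)^2$ is a statistic of size $1$. In Euclidean space $gg^\top$ is a statistic, and so is $GG^\top$ for matrix losses $G$ measured in operator norm. A block-diagonal matrix of statistics is again a statistic.

An algorithm has the \emph{second-order guarantee} $(S,F)$ if its regret against each $u\in H$ is at most $F(u,\sum_tS(g_t))$, where $F(u,V)\in\R\cup\{\infty\}$ is nondecreasing in $V$ with respect to $\preceq$. Describing regret bounds through additive statistics follows \citep{frs18}. We need no convexity, continuity or homogeneity of $F$.

Our results share the following parameters. Given $T\ge1$, $\gamma\in(0,1]$, $\delta>0$, a bound $E\ge0$ on regret at the origin, and a radius $D\in[0,\infty]$, set
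\begin{equation}\label{eqn:params}
X=\min\big(E+\delta+DT,\ 2^TE\big),\qquad M=\max\big(T,\ \log^2(1+X/\delta)\big),\qquad n=\lceil 50M/\gamma\rceil .
\end{equation}

\section{Combining Algorithms Under Constraints}\label{sec:combine}

\begin{Theorem}\label{thm:combine}
Let $D\ge\sup_{w\in W}\|w\|$ and let $n$ be given by (\ref{eqn:params}). Suppose that for $n$ rounds each of $\ol_1,\dots,\ol_k$ has a second-order guarantee $(S_i,F_i)$ and regret at most $\epsilon_i$ at the origin, where $\sum_i\epsilon_i\le E$. Let $K$ be the sum of the sizes of the $S_i$, and put
\[
\hat V_i=(1+\gamma)\sum_{t=1}^TS_i(g_t)+\gamma(13+\log K)I .
\]
There is an algorithm that plays in $W$, calls each $\ol_i$ at most $n$ times in total, and for all $u\in W$ guarantees
\[
R_T(u)\le\delta+\inf_{u_1+\dots+u_k=u}\ \sum_{i=1}^kF_i(u_i,\hat V_i),
\]
where the $u_i$ range over all of $H$. It also guarantees
\[
R_T(u)\le\delta+E+\min_iF_i(u,\hat V_i).
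\]
When $W=H$, the algorithm makes one call per round and plays the sum of the predictions.
\end{Theorem}

The parameters deserve some comment. If $W$ is bounded and $\log(1+X/\delta)\le\sqrt T$, then $n=\lceil50T/\gamma\rceil$. So $\delta$ may be exponentially small in $\sqrt T$, and the average number of calls per round does not depend on $k$, the dimension or the shape of $W$. The value $E$ enters $n$ only through a logarithm. The first bound is therefore useful also for algorithms whose regret at the origin grows polynomially.

For a guarantee of the form $A(u)+B(u)\sqrt V$, the leading constant is multiplied by $\sqrt{1+\gamma}$. The guarantee is used for $n$ rounds rather than $T$, which for the usual parameter-free bounds replaces $\log T$ by $\log n$. Appendix \ref{sec:anytime} removes the need to know $T$ on bounded domains.

If $W$ is unbounded, the Theorem applies with $M=O(T^2+\log^2(1+E/\delta))$. A cheaper option is to intersect $W$ with the ball of radius $e^{\sqrt T}$. For fixed $E$ and $\delta$ this restores $M=O(T)$ and covers every $u\in W$ in that ball. For any larger $u$ we have the trivial bound $R_T(u)\le2T\|u\|\le2\|u\|\log^2\|u\|$.

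Earlier combiners for constrained domains select or average the base predictions. They compete with the best single algorithm rather than with the infimal convolution, and they pay an overhead that can be of leading order. Bhaskara et al.\ \citep{bckp} combine monotone bounds on $\sup_{u\in W}R_T(u)$. They lose a factor of $O(k)$, or $O(\log k)$ with randomization, and do not retain the dependence on $u$. Experts-based combiners \citep{fkms,gms} add a term of order $\sqrt{T\log k}$ or more, scaled by the range of the losses. The master algorithm of Chen, Luo and Wei \citep{clw} adds a term involving $\sum_t\langle g_t,w^{\ol_i}_t\rangle^2$. They cancel this term with negative terms in the regret of suitably designed base algorithms, and in this way obtain the minimum of three adaptive bounds on a general domain, up to constant and logarithmic factors. These methods do not require second-order guarantees. For guarantees that are second-order, Theorem \ref{thm:combine} is to our knowledge the first black-box result on general domains that keeps the infimal convolution across different geometries, and it does so with a factor arbitrarily close to one. Constrained parameter-free algorithms for a single norm, or for a single increasing sequence of norms, appear in \citep{co18,cut20,gko}.

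As an application, we carry both examples from \citep[Section 2]{cut19} to constrained domains at once. We use the following result of \citep{co18}. Suppose $\frac12\|\cdot\|^2$ is $\lambda$-strongly convex with respect to a norm $\|\cdot\|$ on $\R^d$, where $\lambda\le1$. Then for each $\epsilon>0$ there is an algorithm whose regret for $n$ rounds is at most
\begin{equation}\label{eqn:base}
\epsilon+\frac{c\|u\|}{\sqrt\lambda}\left(\sqrt{L_u\sum_t\|g_t\|_\star^2}+L_u\right),\qquad L_u=\log\big(en(1+\|u\|/\epsilon)\big),
\end{equation}
where $c$ is an absolute constant.

\begin{Corollary}\label{cor:norms}
Let $d\ge2$, let $W\subseteq\R^d$, and suppose $\|g_t\|_2\le1$. Given $\epsilon>0$, define $n$ by (\ref{eqn:params}) with $\gamma=1$, $\delta=E=\epsilon$ and $D=\sup_{w\in W}\|w\|_2$. There is an algorithm playing in $W$ such that, for all $u\in W$, all decompositions $u=v+y$, and all $p\in(1,2]$ with $1/p+1/q=1$,
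\[
R_T(u)\le2\epsilon+O\left(\frac{\|v\|_p}{\sqrt{p-1}}\left(\sqrt{L\sum_{t=1}^T\|g_t\|_q^2}+L\right)+\sum_{i=1}^d|y_i|\left(\sqrt{L\sum_{t=1}^Tg_{t,i}^2}+L\right)\right),
\]
where $L=\log\big(edn(1+(\|v\|_1+\|y\|_1)/\epsilon)\big)$.
\end{Corollary}
\begin{proof}
We discretize the exponents as in \citep{cut19}. Let $m=\lceil\log d\rceil$, and for $j=1,\dots,m$ let $q_j=2m/j$ with conjugate exponent $p_j$. Use one algorithm (\ref{eqn:base}) for each $\|\cdot\|_{p_j}$, where $\lambda=p_j-1$. Use also a one-dimensional copy along each coordinate axis, with $F=\infty$ off that axis. The statistics are $\|g\|_{q_j}^2$ and $g_i^2$, so $K=m+d\le2d$. Give each algorithm the parameter $\epsilon/K$.

For $j=\lceil2m/q\rceil$ we have $0\le1/q_j-1/q\le1/(2m)$. Hence $p_j\ge p$ and $\|v\|_{p_j}\le\|v\|_p$, and H\"older's inequality gives $\|g\|_{q_j}\le d^{1/(2m)}\|g\|_q\le\sqrt e\,\|g\|_q$. In Theorem \ref{thm:combine}, assign $v$ to the algorithm for $p_j$, the coordinates of $y$ to the coordinate algorithms, and $0$ to the rest. The bound follows because $13+\log K=O(L)$.
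\end{proof}

Neither $v$ nor $y$ has to lie in $W$. A full-matrix algorithm can be added to the combination by appending the statistic $gg^\top$.

\section{Many Norms At Once}\label{sec:reduction}

We now describe the reduction behind Theorem \ref{thm:combine}. Suppose an algorithm $\ol$ predicts a point $x$ at distance $r$ from $W$. Playing the nearest point of $W$ instead may cost $r$ times the norm of $g_t$. We pay for this in advance. Before playing, we may send $\ol$ an artificial loss $\eta\nu$, where $\nu$ is a unit functional separating $x$ from $W$. We call this a \emph{nudge}. A nudge costs us nothing, but it raises the regret of $\ol$ against every point of $W$ by at least $\eta r$. We record such gains in a balance $b$, and play only when the balance covers the worst case.

The gain from a nudge is linear in $\eta$, while its effect on a sum of squares is quadratic. With a fixed norm, keeping every statistic almost unchanged would lead us to take about $T$ nudges of length $1/T$ in each round. To bring this down to a constant we change the norm as we go. A matrix $\Theta$ records how much each statistic has been charged by nudges, relative to the true losses. Directions that have been charged heavily become expensive, so later nudges avoid them. Directions in which the true losses are large become cheap, so later losses draw less from the balance.

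Formally, for a symmetric $K\times K$ matrix $\Theta$ define
\begin{equation}\label{eqn:norm}
Q=\frac{e^\Theta}{K+\tr e^\Theta},\qquad
\|g\|_{Q,\star}^2=\frac12\tr\big(QS(g)\big)+\frac{\|g\|_\star^2}{2M},\qquad
\|x\|_Q=\sup_{\|g\|_{Q,\star}\le1}\langle g,x\rangle .
\end{equation}
Diagonalizing $Q$ shows that $\|\cdot\|_{Q,\star}^2$ is a sum of squared seminorms, so $\|\cdot\|_{Q,\star}$ is a norm. Since $\tr Q\le1$ and $M\ge1$,
\begin{equation}\label{eqn:equiv}
\frac{\|g\|_\star}{\sqrt{2M}}\le\|g\|_{Q,\star}\le\|g\|_\star,\qquad \|x\|\le\|x\|_Q\le\sqrt{2M}\,\|x\| .
\end{equation}
By reflexivity, $\|\cdot\|_{Q,\star}$ is the dual of $\|\cdot\|_Q$. Lemma \ref{lem:separate} supplies the nearest point and the functional $\nu$ used in Algorithm \ref{alg:nudge}.

\begin{algorithm}
\caption{Constraints by Nudging}\label{alg:nudge}
\begin{algorithmic}
\STATE {\bfseries Input:} algorithm $\ol$, domain $W$, statistic $S$ of size $K$, parameters $T,\gamma,\delta,M$.
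\STATE Set $b=\delta$, $\Theta=0$, $\eta=\gamma/(4\sqrt M)$ and $t=1$.
\WHILE{$t\le T$}
\STATE Get the next prediction $x$ from $\ol$, and compute $Q$ from $\Theta$ by (\ref{eqn:norm}).
\STATE Find $w\in W$ minimizing $\|x-w\|_Q$, and let $r=\|x-w\|_Q$.
\IF{$r>b/2$}
\STATE Find $\nu$ with $\|\nu\|_{Q,\star}=1$ and $\langle\nu,x-u\rangle\ge r$ for all $u\in W$.
\STATE Send the nudge $z=\eta\nu$ to $\ol$.
\STATE Set $b\leftarrow(1+\eta/2)b$ and $\Theta\leftarrow\Theta+S(z)/\gamma$.
\ELSE
\STATE Play $w_t=w$, receive $g_t$, and send $g_t$ to $\ol$. Let $a_t=\|g_t\|_{Q,\star}$.
\STATE Set $b\leftarrow(1-a_t/2)b$, $\Theta\leftarrow\Theta-S(g_t)$ and $t\leftarrow t+1$.
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{Theorem}\label{thm:reduction}
Let $M$ and $n$ be given by (\ref{eqn:params}). Suppose $\ol$ has regret at most $E$ at the origin for $n$ rounds, and $\langle g_t,w\rangle\ge-D$ for all $t$ and all $w\in W$. Then Algorithm \ref{alg:nudge} makes fewer than $n$ calls, and every loss it sends has $\|\cdot\|_\star$-norm at most $1$. At the end of any round $t\le T$, the predictions $x_j$ and losses $\tilde g_j$ of the calls made so far satisfy
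\begin{align}
\sum_{s=1}^t\langle g_s,w_s-u\rangle&\le\delta+\sum_j\langle\tilde g_j,x_j-u\rangle\qquad\text{for all }u\in W,\label{eqn:regret}\\
\sum_jS(\tilde g_j)&\preceq(1+\gamma)\sum_{s=1}^tS(g_s)+\gamma(13+\log K)I.\label{eqn:stat}
\end{align}
\end{Theorem}

The bound on calls is a total, and a single round may use many of them. Each call involves one nearest-point computation, which we assume is exact. If $S$ is diagonal with entries $\|g\|_2^2,g_1^2,\dots,g_d^2$ on Euclidean $\R^d$, then $\|\cdot\|_Q$ is a weighted Euclidean norm. The reduction then spends $O(d)$ time per call, plus one projection of the kind used by diagonal AdaGrad \citep{duchi}.

Several ingredients have precedents. Paying for a projection with a subgradient of the distance function is the idea of \citep{co18}, and \citep{cut20} uses it with changing norms. Garber and Kretzu \citep{gk} restore feasibility of gradient descent iterates by repeated small steps along separating directions. Breaking an update into small pieces appears in \citep{kl}. The weights $Q$ are matrix exponential weights \citep{trw}, and Step 2 below uses the wealth viewpoint of \citep{op}. The new step is the interaction between the balance and the weights. The balance bounds the number of nudges in terms of $\sum_ta_t^2$, the weights bound $\sum_ta_t^2$ in terms of the number of nudges, and together these force both to be small.

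\begin{proof}[Proof of Theorem \ref{thm:reduction}]
By (\ref{eqn:equiv}), each nudge has $\|z\|_\star\le\sqrt{2M}\,\eta\le\gamma$. So it is a legal loss, and $S(z)/\gamma\preceq I$. Also $\eta\le1/4$ and $a_t\in[0,1]$, so $b$ stays positive.

Consider any moment at which at most $n$ calls have been completed. Say $N$ of them were nudges and $t\le T$ were true rounds. Put
\[
y=\frac{N\eta}{\sqrt M}=\frac{N\gamma}{4M}.
\]
We will show that $y<12$.

\emph{Step 1: the balance.} We claim that after every call, for all $u\in W$,
\begin{equation}\label{eqn:ledger}
b\le\delta+\sum_j\langle\tilde g_j,x_j-u\rangle-\sum_{s}\langle g_s,w_s-u\rangle ,
\end{equation}
where the sums run over the completed calls and rounds. Initially this is an equality. A nudge raises the right side by $\eta\langle\nu,x-u\rangle\ge\eta r>\eta b/2$, and it raises the left side by $\eta b/2$. A true round $s$ changes the right side by $\langle g_s,x-w_s\rangle\ge-a_sr\ge-a_sb/2$, and it changes the left side by $-a_sb/2$. This proves (\ref{eqn:ledger}). Since $b>0$, inequality (\ref{eqn:regret}) follows.

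\emph{Step 2: few nudges if the losses are short.} Let $Y_j=E-\sum_{i\le j}\langle\tilde g_i,x_i\rangle$. For $j<n$, the hypothesis on $\ol$ applies to $\tilde g_1,\dots,\tilde g_j$ followed by any unit loss. Hence $\|x_{j+1}\|\le Y_j$.

We bound $Y_j$ in two ways. Taking $u=0$ in (\ref{eqn:ledger}) gives $Y_j\le E+\delta+DT$. Also, a nudge decreases $Y_j$ because $0\in W$, and a true round at most doubles it, so $Y_j\le2^TE$. Thus the first $n$ predictions have norm at most $X$. For each of them $r\le\|x\|_Q\le\sqrt{2M}X$.

The balance increases only when $b<2r$, and then by a factor of at most $9/8$. Therefore $b\le\max(\delta,4\sqrt MX)$. Using $\log v\le v/e$ and the definition of $M$,
\[
\log(b/\delta)\le\log(4\sqrt M)+\log(1+X/\delta)\le2.5\sqrt M .
\]
On the other hand, $\log(1+\eta/2)\ge\frac{\eta/2}{1+\eta/2}\ge\frac49\eta$, and concavity gives $\log(1-a/2)\ge-a\log2\ge-0.7a$ on $[0,1]$. The updates of $b$ then give
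\[
\log(b/\delta)\ge\frac49N\eta-0.7\sum_{s=1}^ta_s .
\]
We combine these, apply Cauchy--Schwarz with $t\le M$, and divide by $\sqrt M$:
\begin{equation}\label{eqn:first}
\frac49\,y\le2.5+0.7\sqrt{\sum_{s=1}^ta_s^2}.
\end{equation}

\emph{Step 3: short losses if the nudges are few.} Let $\phi(\Theta)=\log(1+\tr(e^\Theta)/K)$. This potential is nonnegative and starts at $\log2$. By Lemma \ref{lem:matrix}, a nudge raises it by at most
\[
\frac2\gamma\tr\big(QS(z)\big)\le\frac4\gamma\|z\|_{Q,\star}^2=\frac{4\eta^2}\gamma=\frac\eta{\sqrt M}.
\]
By the same Lemma, a true round $s$ lowers it by at least
\[
\frac12\tr\big(QS(g_s)\big)\ge\max\left(0,\ a_s^2-\frac1{2M}\right).
\]
Summing over the calls, and using $\phi\ge0$ and $t\le M$, we get
\begin{equation}\label{eqn:second}
\phi(\Theta)\le\log2+y,\qquad\qquad\sum_{s=1}^ta_s^2\le\log2+y+\frac12\le y+1.2 .
\end{equation}

\emph{Step 4: conclusion.} Substitute (\ref{eqn:second}) into (\ref{eqn:first}) and use $\sqrt v\le v/8+2$. This gives $\frac49y\le4.005+0.0875y$, so $y<12$. Hence $N<48M/\gamma$ and $N+t<49M/\gamma<n$. The number of calls grows one at a time, so it never reaches $n$. In particular the algorithm terminates, and the estimates above hold throughout its run.

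Finally, $\phi(\Theta)<13$ by (\ref{eqn:second}). The largest eigenvalue of $\Theta$ is therefore at most $\log\tr e^\Theta\le13+\log K$. Since
\[
\Theta=\frac1\gamma\sum_{\text{nudges }z}S(z)-\sum_{s=1}^tS(g_s),
\]
this is (\ref{eqn:stat}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:combine}]
Let $\ol$ predict the sum of the predictions of the $\ol_i$ and forward each loss to all of them. On any loss sequence, its regret against $u_1+\dots+u_k$ is the sum of the regrets of the $\ol_i$ against the $u_i$. In particular its regret at the origin is at most $E$.

Run Algorithm \ref{alg:nudge} on $\ol$ with $S=\operatorname{diag}(S_1,\dots,S_k)$. There are fewer than $n$ calls, so (\ref{eqn:regret}) and the guarantees give
\[
R_T(u)\le\delta+\sum_{i=1}^kF_i\Big(u_i,\sum_jS_i(\tilde g_j)\Big).
\]
The $i$th diagonal block of (\ref{eqn:stat}) says $\sum_jS_i(\tilde g_j)\preceq\hat V_i$, so monotonicity proves the first bound. For the second, assign $u$ to one algorithm and $0$ to the others, and bound the regrets of the others by their $\epsilon_i$. If $W=H$, then $r=0$ at every call, so there are no nudges and $w_t$ is the prediction of $\ol$.
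\end{proof}

With more calls, the statistics need not be known either. Run Algorithm \ref{alg:nudge} with $S(g)=\|g\|_\star^2$ and $\gamma=1/(T+13)$. By (\ref{eqn:stat}) the nudges satisfy $\sum\|z\|_\star^2\le1$, so they add at most $I$ to the sum of every statistic simultaneously.

\section{Splitting the Losses}\label{sec:split}

Adding iterates gives every algorithm the same loss and lets the predictions sum to $w_t$. The opposite arrangement would have all algorithms make the same prediction and let their losses sum to $g_t$. Their regrets would again add up, and we could decide how to divide $g_t$ after seeing it. Independent algorithms will not agree on a prediction by themselves. However, agreement is a convex constraint on the tuple of predictions, and Theorem \ref{thm:reduction} enforces it while preserving the statistics of each algorithm separately.

The next Theorem uses both arrangements. Predictions agree within each of $k$ groups and are added across groups. Theorem \ref{thm:combine} is the case of one algorithm per group.

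\begin{Theorem}\label{thm:split}
Let $D\ge\sup_{w\in W}\|w\|$ and let $n$ be given by (\ref{eqn:params}). For $i\le k$ and $j\le m_i$, suppose that for $n$ rounds $\ol_{ij}$ has a second-order guarantee $(S_{ij},F_{ij})$ and regret at most $\epsilon_{ij}$ at the origin, where $\sum_{i,j}\epsilon_{ij}\le E$. Let $K$ be the sum of the sizes of the $S_{ij}$. After $g_t$ is revealed, let each group $i$ choose, by any rule, vectors with
\[
g_t=\sum_{j=1}^{m_i}g_t^{ij},\qquad\|g_t^{ij}\|_\star\le1 .
\]
There is an algorithm that plays in $W$, calls each $\ol_{ij}$ at most $n$ times, and for all $u\in W$ guarantees
\[
R_T(u)\le\delta+\inf_{u_1+\dots+u_k=u}\ \sum_{i=1}^k\sum_{j=1}^{m_i}F_{ij}\Big(u_i,\ (1+\gamma)\sum_{t=1}^TS_{ij}(g_t^{ij})+\gamma(13+\log K)I\Big).
\]
\end{Theorem}
\begin{proof}
Consider the space of tuples $\mathbf x=(x^{ij})$ of elements of $H$, with norm $\sum_{i,j}\|x^{ij}\|$. It is reflexive, and the dual norm of $\mathbf g=(g^{ij})$ is $\max_{i,j}\|g^{ij}\|_\star$. Running the $\ol_{ij}$ side by side defines an algorithm $\ol$ on this space. Its regret is the sum of their regrets, and so is at most $E$ at the origin. The block-diagonal matrix $S(\mathbf g)$ with blocks $S_{ij}(g^{ij})$ is a statistic of size $K$. The set
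\[
C=\Big\{\mathbf x:\ x^{i1}=\dots=x^{im_i}\text{ for all }i,\quad\sum_ix^{i1}\in W\Big\}
\]
is closed and convex and contains $0$.

Run Algorithm \ref{alg:nudge} with domain $C$ and losses $\mathbf g_t=(g_t^{ij})$. When it plays $\mathbf c_t$, we play $w_t=\sum_ic_t^{i1}\in W$. For every $\mathbf c\in C$, however the losses are split,
\[
\langle\mathbf g_t,\mathbf c\rangle=\Big\langle g_t,\sum_ic^{i1}\Big\rangle\ge-D .
\]
So Theorem \ref{thm:reduction} applies. Given $u=\sum_iu_i\in W$, the tuple $\mathbf u$ with $u^{ij}=u_i$ lies in $C$, and the identity above gives $R_T(u)=\sum_t\langle\mathbf g_t,\mathbf c_t-\mathbf u\rangle$. The result now follows from (\ref{eqn:regret}), the guarantees $F_{ij}$, and the diagonal blocks of (\ref{eqn:stat}).
\end{proof}

\section{Best Split in Hindsight}\label{sec:best}

The best way to split a loss depends on the comparator, which is unknown. For two algorithms with guarantees of the usual square-root form, the comparator matters only through one ratio. We can therefore use one group for each approximate value of this ratio.

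\begin{Theorem}\label{thm:best}
Let $\epsilon>0$, $J=\lceil\log_2T\rceil$ and $K=4J+2$. Define $n$ by (\ref{eqn:params}) with $\gamma=1$, $E=K\epsilon$ and $D\ge\sup_{w\in W}\|w\|$. For $j=1,2$, let $\rho_j\le\|\cdot\|_\star$ be a seminorm, and suppose that for $n$ rounds $\ol_j$ has regret at most
\[
A_j(u)+B_j(u)\sqrt{\sum_t\rho_j(g_t)^2},
\]
where $A_j,B_j\ge0$, $A_j(0)\le\epsilon$ and $B_j(0)=0$. Define
\[
\Gamma(u)=\sum_{t=1}^T\ \min_{\substack{g'+g''=g_t\\ \|g'\|_\star,\|g''\|_\star\le1}}\Big(B_1(u)^2\rho_1(g')^2+B_2(u)^2\rho_2(g'')^2\Big).
\]
There is an algorithm that plays in $W$, uses $2J+1$ copies of each $\ol_j$, calls each copy at most $n$ times, and for all $u\in W$ guarantees
\[
R_T(u)\le\delta+K\epsilon+A_1(u)+A_2(u)+3\sqrt{\Gamma(u)}+\big(B_1(u)+B_2(u)\big)\sqrt{30+2\log K}.
\]
\end{Theorem}

Choosing $g'\in\{0,g_t\}$ shows that $\Gamma(u)\le\sum_t\min_jB_j(u)^2\rho_j(g_t)^2$. This gives the bound announced in Section \ref{sec:online}. The summands of $\Gamma$ are a form of the $K$-functional from interpolation theory \citep{bl}. Mirror descent for a fixed norm built from two others is studied in \citep{sst}. Here no regularizers are available, and the best weighting is chosen separately for each $u$.

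\begin{proof}
Use groups $i=-J,\dots,J$, each containing one copy of $\ol_1$ and one of $\ol_2$. Group $i$ chooses the split that minimizes $\rho_1(g')^2+2^i\rho_2(g'')^2$ among those allowed in the definition of $\Gamma$. All these minima exist, because the objectives are convex and continuous and the feasible set is nonempty and weakly compact.

Fix $u$ and write $B_j=B_j(u)$. By symmetry we may assume $B_1\le B_2$. Let $i\in\{0,\dots,J\}$ be the largest index with $2^iB_1^2\le B_2^2$. Let $P_1=\sum_t\rho_1(g_t')^2$ and $P_2=\sum_t\rho_2(g_t'')^2$ for the splits of group $i$. Let $P_1^*,P_2^*$ be the same sums for splits attaining $\Gamma=\Gamma(u)$. Then
\begin{equation}\label{eqn:optsplit}
P_1+2^iP_2\le P_1^*+2^iP_2^* ,
\end{equation}
and multiplying by $B_1^2$ gives $B_1^2P_1+2^iB_1^2P_2\le\Gamma$.

If $i<J$, then $B_2^2<2^{i+1}B_1^2$, so $B_1^2P_1+B_2^2P_2\le2\Gamma$. If $i=J$, then $P_1^*\le T\le2^J$, so (\ref{eqn:optsplit}) gives $P_2\le P_2^*+1$. Hence $B_2^2P_2\le\Gamma+B_2^2$, while $B_1^2P_1\le\Gamma$. In both cases
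\[
B_1^2P_1+B_2^2P_2\le2\Gamma+B_2^2 .
\]
Apply Theorem \ref{thm:split}, assigning $u$ to group $i$ and $0$ to all other groups. With $\kappa=13+\log K$,
\[
R_T(u)\le\delta+K\epsilon+A_1(u)+A_2(u)+\sum_{j=1}^2B_j\sqrt{2P_j+\kappa}.
\]
By Cauchy--Schwarz, the last sum is at most
\[
\sqrt{4(B_1^2P_1+B_2^2P_2)+2\kappa(B_1^2+B_2^2)}\le\sqrt{8\Gamma+(4+2\kappa)(B_1^2+B_2^2)}\le3\sqrt\Gamma+(B_1+B_2)\sqrt{30+2\log K}.\qedhere
\]
\end{proof}

The gain over the infimal convolution of the two guarantees can be polynomial. Let $W$ be Euclidean $\R^3$ or its unit ball, let $T$ be even, and set
\[
\rho_1(g)^2=g_1^2+g_2^2/T+g_3^2,\qquad\rho_2(g)^2=g_1^2/T+g_2^2+g_3^2 .
\]
Let $\ol_j$ be the algorithm (\ref{eqn:base}) for the norm dual to $\rho_j$, and take $\epsilon=\delta=1$. Let $g_t=\frac12(\pm e_1-e_3/\sqrt T)$ in odd rounds and $g_t=\frac12(\pm e_2-e_3/\sqrt T)$ in even rounds, and let $u=e_3$.

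Both sums $\sum_t\rho_j(g_t)^2$ are at least $T/8$, and both dual norms dominate the Euclidean norm. So the infimal convolution of the two guarantees at $u$ is $\Omega(\sqrt T)$, and so is each guarantee alone. In contrast, $\min_j\rho_j(g_t)^2=1/(2T)$ in every round, and Theorem \ref{thm:best} gives $R_T(u)=O(\log T)$.

\section{Lower Bounds}\label{sec:lower}

Inequality (\ref{eqn:source}) compares against the realized regrets of arbitrary algorithms, whereas Theorem \ref{thm:combine} compares against second-order guarantees. Under constraints, some restriction of this kind is unavoidable. The proof is the standard random-sign argument.

\begin{Proposition}\label{prop:triangle}
Let $W$ be the triangle with vertices $0,e_1,e_2$ in Euclidean $\R^2$. There are algorithms $\ol_1,\ol_2$ that play in $W$, have regret at most $1$ at the origin, and satisfy the following. For every $T$ and every deterministic learner playing in $W$, there are a loss sequence and an index $i$ with
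\[
R_T^{\ol_i}(e_i)=0\qquad\text{and}\qquad R_T(e_i)\ge\sqrt{T/12}.
\]
\end{Proposition}
\begin{proof}
Let $\ol_i$ play $e_i$ until it has seen a loss with positive $i$th coordinate, and play $0$ afterwards. Its regret at the origin is at most $1$.

Draw the $g_t$ independently and uniformly from $\{-e_1,-e_2\}$. Then $\ol_i$ always plays $e_i$, and every learner has expected total loss at least $-T/2$. The better of $e_1,e_2$ has loss $-(T+|Z|)/2$, where $Z$ is a sum of $T$ independent signs. By H\"older's inequality, $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge\sqrt{T/3}$. So the expected regret against the better vertex is at least $\sqrt{T/12}$, and some sequence attains this value.
\end{proof}

The guarantee of $\ol_i$ in this example depends on the first-order sum $\sum_t\max(g_{t,i},0)$. For any power $\alpha>1$, the nudges of Algorithm \ref{alg:nudge} satisfy $\sum\|z\|_\star^\alpha\le48M\gamma^{\alpha-1}$, which tends to zero with $\gamma$. So the first power is exactly where the method stops working.

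Next we show that the number of calls in Theorem \ref{thm:reduction} has the right order when $M=T$.

\begin{Proposition}\label{prop:calls}
Suppose $W$ is not a cone, and let $S(g)=\|g\|_\star^2$. There are constants $c,c'>0$ depending only on $W$, a sum $\ol$ of two algorithms playing in $W$, and a loss sequence with the following property. Suppose a procedure plays in $W$, sends $\ol$ the $T$ true losses and $N$ additional vectors, and satisfies (\ref{eqn:regret}) and (\ref{eqn:stat}) at $t=T$, where $\delta\le cT/2$. Then $N\ge c'T/\gamma$.
\end{Proposition}
\begin{proof}
Since $W$ is convex, contains $0$ and is not a cone, some $v\in W$ has $2v\notin W$. By separation there are a unit loss $g$ and a constant $c>0$ with $\langle g,w\rangle\ge\langle g,2v\rangle+c$ for all $w\in W$. Let both algorithms always predict $v$, and let every $g_t$ equal $g$.

Write $z_1,\dots,z_N$ for the additional vectors. Inequality (\ref{eqn:regret}) at $u=0$ gives $cT-\delta\le\sum_j\langle z_j,2v\rangle$. Inequality (\ref{eqn:stat}) gives $\sum_j\|z_j\|_\star^2\le\gamma(T+13)\le14\gamma T$. By Cauchy--Schwarz, $cT/2\le2\|v\|\sqrt{14N\gamma T}$. The claim follows with $c'=c^2/(224\|v\|^2)$.
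\end{proof}

This Proposition concerns reductions that insert losses and certify their regret through (\ref{eqn:regret}). It does not exclude a more economical combiner of a different kind.

\section{Conclusion}

Second-order regret guarantees can be combined on any closed convex domain almost as well as on a vector space, whatever geometries they use. The underlying reduction inserts small artificial losses and steers them with matrix exponential weights. Applied to an agreement constraint, it also lets algorithms share each loss, which improves on adding iterates even in the unconstrained setting.

Two questions remain open. Our bound on the number of calls is amortized, and we do not know whether a constant number in every round suffices. Also, optimistic guarantees depend on $g_t-h_t$ for a hint $h_t$ and so fall outside our definition. It would be useful to combine them under constraints at the same cost.

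{\small
\begin{thebibliography}{99}
\bibitem{zinkevich} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.
\bibitem{orabonabook} F. Orabona. Online learning: A modern introduction using convex optimization. arXiv:1912.13213.
\bibitem{duchi} J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. \emph{JMLR}, 12, 2011.
\bibitem{co18} A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. In \emph{COLT}, 2018.
\bibitem{cut20} A. Cutkosky. Adaptive online learning with varying norms. arXiv:2002.03963, 2020.
\bibitem{cut19} A. Cutkosky. Combining online learning guarantees. In \emph{COLT}, 2019. arXiv:1902.09003.
\bibitem{frs18} D. Foster, A. Rakhlin, and K. Sridharan. Online learning: Sufficient statistics and the Burkholder method. In \emph{COLT}, 2018.
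\bibitem{bckp} A. Bhaskara, A. Cutkosky, R. Kumar, and M. Purohit. Online linear optimization with many hints. In \emph{NeurIPS}, 2020.
\bibitem{fkms} D. Foster, S. Kale, M. Mohri, and K. Sridharan. Parameter-free online learning via model selection. In \emph{NeurIPS}, 2017.
\bibitem{gms} S. Gupta, J. Moondra, and M. Singh. Block-norm geometries for online mirror descent with sparse losses. arXiv:2602.13177, 2026.
\bibitem{clw} L. Chen, H. Luo, and C.-Y. Wei. Impossible tuning made possible: A new expert algorithm and its applications. In \emph{COLT}, 2021.
\bibitem{gko} J. Grand-Cl\'ement, J. Kwon, and F. Orabona. Conic-lifting for learning-rate-free convex optimization. arXiv:2610.39531, 2026.
\bibitem{gk} D. Garber and B. Kretzu. New projection-free algorithms for online convex optimization with adaptive regret guarantees. In \emph{COLT}, 2022.
\bibitem{kl} N. Karampatziakis and J. Langford. Online importance weight aware updates. In \emph{UAI}, 2011.
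\bibitem{trw} K. Tsuda, G. R\"atsch, and M. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. \emph{JMLR}, 6, 2005.
\bibitem{op} F. Orabona and D. P\'al. Coin betting and parameter-free online learning. In \emph{NeurIPS}, 2016.
\bibitem{bl} J. Bergh and J. L\"ofstr\"om. \emph{Interpolation Spaces: An Introduction}. Springer, 1976.
\bibitem{sst} N. Srebro, K. Sridharan, and A. Tewari. On the universality of online mirror descent. In \emph{NeurIPS}, 2011.
\bibitem{bhatia} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\end{thebibliography}
}

\appendix

\section{Unknown Horizon}\label{sec:anytime}

The doubling trick applies to the reduction alone, so the base algorithms are never restarted.

\begin{Theorem}\label{thm:anytime}
In the setting of Theorem \ref{thm:reduction}, suppose $D<\infty$ and the regret of $\ol$ at the origin is at most $E$ on sequences of every length. There is an algorithm that is not given $T$ and, for every $T$, satisfies (\ref{eqn:regret}) and (\ref{eqn:stat}) at $t=T$, with $13+\log K$ replaced by $(1+\log_2T)(13+\log K)$. In the first $T$ rounds it makes $O((T+\Lambda^3)/\gamma)$ calls, where $\Lambda=\log\big(T(2+(E+D)/\delta)\big)$.
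\end{Theorem}
\begin{proof}
Let epoch $\ell\ge0$ consist of rounds $2^\ell,\dots,2^{\ell+1}-1$. At its start, keep the state of $\ol$ and restart Algorithm \ref{alg:nudge} with
\[
T_\ell=2^\ell,\qquad\delta_\ell=\delta2^{-\ell-1},\qquad E_\ell=E+\delta+D2^\ell .
\]
Suppose Theorem \ref{thm:reduction} applies in all earlier epochs. Summing (\ref{eqn:regret}) over them at $u=0$ shows that the total loss of $\ol$ so far is at least $-\delta-D2^\ell$. So $\ol$, continued from its current state, has regret at most $E_\ell$ at the origin, and Theorem \ref{thm:reduction} applies in epoch $\ell$ too.

At most $1+\log_2T$ epochs begin by round $T$, and $\sum_\ell\delta_\ell\le\delta$. Summing (\ref{eqn:regret}) and (\ref{eqn:stat}) over these epochs gives the two inequalities. In epoch $\ell$, formula (\ref{eqn:params}) gives $M=O(2^\ell+\Lambda^2)$, and summing over the $O(\Lambda)$ epochs bounds the number of calls.
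\end{proof}

Theorems \ref{thm:combine} and \ref{thm:split} were deduced from (\ref{eqn:regret}), (\ref{eqn:stat}) and the count of calls, so they extend in the same way.

\section{Technical Lemmas}

Both Lemmas are standard, and we include their proofs for completeness.

\begin{Lemma}\label{lem:separate}
For every $x\in H$, the infimum $r=\inf_{w\in W}\|x-w\|_Q$ is attained. If $r>0$, there is a functional $\nu$ with $\|\nu\|_{Q,\star}=1$ and $\langle\nu,x-u\rangle\ge r$ for all $u\in W$.
\end{Lemma}
\begin{proof}
By (\ref{eqn:equiv}), a minimizing sequence is bounded, so by reflexivity it has a weakly convergent subsequence. The limit is a minimizer because $W$ is weakly closed and the norm is weakly lower semicontinuous.

If $r>0$, the open $\|\cdot\|_Q$-ball of radius $r$ about $x$ is disjoint from $W$. The Hahn--Banach theorem gives a functional $\nu$, which we normalize to $\|\nu\|_{Q,\star}=1$, such that for all $u\in W$,
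\[
\langle\nu,u\rangle\le\inf_{\|v-x\|_Q<r}\langle\nu,v\rangle=\langle\nu,x\rangle-r.\qedhere
\]
\end{proof}

\begin{Lemma}\label{lem:matrix}
Let $\phi(\Theta)=\log(1+\tr(e^\Theta)/K)$ and let $Q$ be as in (\ref{eqn:norm}). If $0\preceq Z\preceq I$, then
\[
\phi(\Theta+Z)\le\phi(\Theta)+2\tr(QZ),\qquad\phi(\Theta-Z)\le\phi(\Theta)-\tfrac12\tr(QZ).
\]
\end{Lemma}
\begin{proof}
On $[0,1]$ we have $e^v\le1+2v$ and $e^{-v}\le1-v/2$. Hence $e^{\pm Z}\preceq I+c_\pm Z$, where $c_+=2$ and $c_-=-1/2$. The Golden--Thompson inequality \citep{bhatia} states that $\tr e^{U+V}\le\tr(e^Ue^V)$ for symmetric matrices $U,V$. Therefore
\[
K+\tr e^{\Theta\pm Z}\le K+\tr e^\Theta+c_\pm\tr(e^\Theta Z)=(K+\tr e^\Theta)\big(1+c_\pm\tr(QZ)\big).
\]
Divide by $K$, take logarithms, and use $\log(1+v)\le v$.
\end{proof}

\end{document}
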